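# The worst-case convergence of the generalized Lanczos trust-region method on every spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng and Wu [arXiv:2207.12674] bounded the residual, the solution error and the multiplier error of the generalized Lanczos trust-region (GLTR) method through the condition number of the shifted Hessian $A+\lambda_{opt}I$. We determine the worst case of all three errors, up to absolute constants, for every positive definite shifted Hessian and at every step. First, we bound them by the values of one-sided polynomial approximation problems on the spectrum. Second, for each matrix and each step we construct gradients for which the bounds are attained up to absolute constants. Third, we transfer the residual and multiplier results to cubic regularization. As a consequence, nearly hard problems have an intermediate phase in which the worst-case errors of the solution and the multiplier decrease at only half of their final rates.

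## 1. Introduction

We study the trust-region subproblem (TRS)
$$
\min_{\|x\|\le\Delta}\ \tfrac12x^TAx+g^Tx, \tag{1.1}
$$
with $A\in\mathbb R^{n\times n}$ symmetric, $g\neq0$ and $\Delta>0$. Let $x_{opt}$ be its solution and $\lambda_{opt}$ its Lagrange multiplier. The GLTR method [6] restricts (1.1) to a Krylov subspace of dimension $k$. It returns approximations $x_k$ and $\lambda_k$, with residual $r_k=(A+\lambda_kI)x_k+g$.

A priori bounds for GLTR are due to Zhang, Shen and Li [13], Carmon and Duchi [1], Gould and Simoncini [7], Jia and Wang [9], and Feng and Wu [4]. Zhou, Bai and Li [14] analyzed the corresponding problem on a sphere. Where sharpness is addressed, it is shown on specially designed matrices: by lower bounds for the objective value in [1], and by numerical examples in [14].

More is known for the conjugate gradient (CG) method. Greenbaum [8] proved that, for *every* positive definite matrix, the worst-case energy error equals the value of a polynomial approximation problem on its spectrum. We know of no such result for the three GLTR errors, and we prove one here.

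Let $B=A+\lambda_{opt}I\succ0$. Let $S$ be the set of its eigenvalues, and put $a=\min S$, $b=\max S$. For $1\le k<|S|$, define
$$
\mathcal Q_k=\{q:\ \deg q\le k,\ q(0)=0,\ q\ge1\text{ on }S\},
$$
$$
\Omega(q)=\max_{s\in S}\sqrt s\Big(1-\frac1{q(s)}\Big),\qquad
\Gamma(q)=\max_{s\in S}s\Big(1-\frac1{q(s)}\Big),\qquad
\Sigma(q)=\max\Big\{q'(0),\frac1a\Big\}.
$$
Let $\Omega_k$ and $\Gamma_k$ be the infima of $\Omega(q)$ and $\Gamma(q)$ over $\mathcal Q_k$, and set
$$
\Xi_k=\max_{s\in S}\min\Big\{1-\frac as,\ \frac{\Omega_k}{\sqrt a},\ \Big(\frac{\Omega_k}{\sqrt s}\Big)^{1/2}\Big\},\qquad
\Lambda_k=\inf_{q\in\mathcal Q_k}\min\{\Gamma(q),\ \Gamma(q)^2\Sigma(q)\}.
$$
These numbers depend only on $S$ and $k$. Below, "sup" runs over all problems (1.1) with the given $B$ that satisfy the hypothesis of [4], namely $\|x_{opt}\|=\|x_k\|=\Delta$. We prove the following.

- First, for the residual (Theorems 3.1 and 3.2),
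$$\tfrac1{22}\sqrt b\,\Omega_k\ \le\ \sup\|r_k\|/\Delta\ \le\ \sqrt b\,\Omega_k .$$
- Second, for the solution (Theorems 3.1 and 3.2),
$$\tfrac1{100}\,\Xi_k\ \le\ \sup\,\sin\angle(x_{opt},x_k)\ \le\ 3\,\Xi_k .$$
- Third, for the multiplier (Theorems 4.1 and 4.2),
$$\tfrac1{50}\,\Lambda_k\ \le\ \sup\,(\lambda_{opt}-\lambda_k)\ \le\ 5\,\Lambda_k .$$

Hence no bound in terms of $B$, $\Delta$ and $k$ can improve on these by more than an absolute factor, for any matrix or any step.

Section 2 contains the preliminaries. Section 3 treats the residual and the solution, Section 4 the multiplier, and Section 5 cubic regularization. Section 6 evaluates the bounds on two families of spectra, and Section 7 concludes.

We write $\|\cdot\|$ for the Euclidean norm and $\|y\|_M^2=y^TMy$. We put $\kappa=b/a$ and $t=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and $C_j$ is the Chebyshev polynomial of degree $j$. From now on $x$ abbreviates $x_{opt}$. Arithmetic is exact.

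## 2. Preliminaries

### 2.1. The subproblem and the GLTR method

A feasible $x$ solves (1.1) if and only if there is $\lambda_{opt}\ge0$ with $Bx=-g$, $B\succeq0$ and $\lambda_{opt}(\Delta-\|x\|)=0$ [12]. As in [4, 9], we work in the easy case $B\succ0$. Then
$$
\mathcal K_k=\operatorname{span}\{g,Ag,\dots,A^{k-1}g\}=\{q(B)x:\ \deg q\le k,\ q(0)=0\}.
$$
The Lanczos process yields an orthonormal basis $V_k=[v_1,\dots,v_k]$ of $\mathcal K_k$, with $v_1=g/\|g\|$. The matrix $T_k=V_k^TAV_k$ is tridiagonal, with off-diagonal entries $\beta_j>0$. At the breakdown index $k_{\max}\le|S|$ all errors vanish, so we assume $k<k_{\max}$.

Let $\theta_1<\dots<\theta_k$ be the eigenvalues of $V_k^TBV_k$. They lie in $[a,b]$. For $\delta<\theta_1$, let $x(\delta)$ be the unique vector of $\mathcal K_k$ with
$$
r(\delta):=(B-\delta I)x(\delta)+g\ \perp\ \mathcal K_k .
$$
Thus $x(0)$ is the CG iterate for $Bx=-g$, and it minimizes $\|y-x\|_B$ over $\mathcal K_k$. The standard formula for Galerkin residuals gives
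$$
r(\delta)=\pi_\delta(B)g,\quad x(\delta)=q_\delta(B)x,\quad
\pi_\delta(s)=\prod_{i=1}^k\frac{\theta_i-s}{\theta_i-\delta},\quad q_\delta(s)=s\,\frac{1-\pi_\delta(s)}{s-\delta}. \tag{2.1}
$$
In particular, $\|r(\delta)\|$ increases with $\delta$.

The function $\|x(\delta)\|^2$ is a combination of the $(\theta_i-\delta)^{-2}$ with positive coefficients. It is therefore convex, and it increases from $0$ to $\infty$. Let $\delta_k<\theta_1$ be the root of $\|x(\delta)\|=\|x\|$. Since $T_k+\lambda_kI\succ0$ [6, Theorem 5.3], the hypothesis
$$
\|x_{opt}\|=\|x_k\|=\Delta \tag{H}
$$
gives $x_k=x(\delta_k)$, $r_k=r(\delta_k)$ and $\lambda_{opt}-\lambda_k=\delta_k$. We assume (H) in Sections 2–4.

Conversely, every $B\succ0$ and $x\ne0$ come from a problem satisfying (H). Take $A=B-bI$, $g=-Bx$ and $\Delta=\|x\|$. Then $\lambda_{opt}=b$ and $\lambda_k=b-\delta_k>0$. To prove lower bounds we may thus choose $x$ freely.

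We also use the Lagrangian dual function
$$
\phi(\delta)=\min_{y\in\mathcal K_k}\big\{\|y-x\|_B^2+\delta(\Delta^2-\|y\|^2)\big\},\qquad\delta<\theta_1. \tag{2.2}
$$
The minimizer is $x(\delta)$. So $\phi'(\delta)=\Delta^2-\|x(\delta)\|^2$ is concave and decreasing, and $\phi(\delta_k)=\|x-x_k\|_B^2$. In particular, $x_k$ minimizes $\|y-x\|_B$ among the vectors of $\mathcal K_k$ of norm $\Delta$.

### 2.2. Earlier bounds

Let $\epsilon_k=\operatorname{dist}(x,\mathcal K_k)$. By [9],
$$
\epsilon_k\le\Delta M_k\le2\Delta t^k,\qquad M_k=\min_{\deg p\le k,\ p(0)=1}\ \max_{s\in S}|p(s)|. \tag{2.3}
$$

**Theorem 2.1** (Feng and Wu [4, Theorems 3.1, 4.1 and 4.2]). *Under (H),*
$$
\|r_k\|\le2b\sqrt{\Delta^2+\epsilon_k^2}\;t^k,\qquad
\sin\angle(x,x_k)\le2\sqrt{\kappa(1+\epsilon_k^2/\Delta^2)}\;t^k, \tag{2.4}
$$
$$
\lambda_{opt}-\lambda_k\le2s_k\Big(1+\frac{2k\sqrt\kappa\,\|x\|_B^2}{b\Delta^2}\Big)t^{2k}, \tag{2.5}
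$$
*where $s_k=\Delta^2/\big(g^TV_k(T_k+\lambda_{opt}I)^{-3}V_k^Tg\big)\ge\Delta^2/x^TB^{-1}x$.*

The residual bounds in [4, 7] that use the computed $T_k$ and $\beta_k$ are of a different kind, and we do not consider them.

### 2.3. One-sided approximation on the spectrum

For $Z=\{z_1<\dots<z_{k+1}\}\subseteq S$, put
$$
\ell_i=\prod_{j\ne i}\frac{z_j}{z_j-z_i},\qquad P(\delta)=\prod_i\frac{z_i}{z_i-\delta}.
$$
Then $\ell_1>1$, the sign of $\ell_i$ is $(-1)^{i-1}$, and $\sum_i\ell_ip(z_i)=p(0)$ whenever $\deg p\le k$. Apply this to $p(s)=\big(1-\prod_j\frac{z_j-s}{z_j-\delta}\big)/(s-\delta)$, and then differentiate at $\delta=0$. We obtain
$$
1+\delta\sum_i\frac{\ell_i}{z_i-\delta}=P(\delta),\qquad \sum_i\frac{\ell_i}{z_i}=\sum_i\frac1{z_i}. \tag{2.6}
$$

For $\gamma\in\{\frac12,1\}$, define
$$
G_Z(\omega)=\sum_{i\text{ even}}|\ell_i|\frac{\omega}{z_i^\gamma-\omega},\qquad0\le\omega<z_2^\gamma .
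$$
This function is convex and increases from $0$ to $\infty$. Denote the root of $G_Z(\omega)=1$ by $\Omega_Z$ if $\gamma=\frac12$, and by $\Gamma_Z$ if $\gamma=1$.

**Lemma 2.1.** *We have $\Omega_k=\max_Z\Omega_Z$ and $\Gamma_k=\max_Z\Gamma_Z$. In both cases the infimum over $\mathcal Q_k$ is attained, and some maximizing $Z$ has $z_1=a$ and $z_{k+1}=b$. A minimizing polynomial equals $1$ at the odd-numbered points of a maximizing $Z$.*

*Proof.* Write $\omega_Z$ for the root and $\omega=\max_Z\omega_Z$. For $s\in S$, consider the convex set
$$
\{q:\ \deg q\le k,\ q(0)=0,\ q(s)\ge1,\ (s^\gamma-\omega)q(s)\le s^\gamma\},
$$
which lies in a space of dimension $k$.

Given $Z$, interpolate the value $1$ at its odd points and the values $z_i^\gamma/(z_i^\gamma-\omega_Z)$ at its even points. The interpolant has $q(0)=1-G_Z(\omega_Z)=0$, so it belongs to the $k+1$ sets indexed by $Z$. By Helly's theorem all the sets have a common element. This is a $q\in\mathcal Q_k$ with $\max_Ss^\gamma(1-1/q)\le\omega$.

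Conversely, suppose that $q\in\mathcal Q_k$ has $\omega':=\max_Ss^\gamma(1-1/q)\le\omega_Z$. Then
$$
1=-\sum_i\ell_i(q(z_i)-1)\le G_Z(\omega')\le1 .
$$
Hence $\omega'=\omega_Z$, and $q(z_i)=1$ for odd $i$.

Finally, lowering $z_1$ or raising $z_{k+1}$ increases no $|\ell_i|$, so it does not decrease $\omega_Z$. ∎

**Lemma 2.2.** *If $z_1=a$, then*
$$
\sum_{i\ge3\text{ odd}}\frac{\ell_i}{\sqrt{z_i}}\le\sum_{i\text{ even}}\frac{|\ell_i|}{\sqrt{z_i}}\le\frac1{\Omega_Z},\qquad
\ell_1\le\frac75+\frac{2a}{\Omega_Z\sqrt{z_2}} .
$$

*Proof.* The bound on the even sum follows from $G_Z(\Omega_Z)=1$.

Let $p$ interpolate $\psi(s)=1/((s-a)\sqrt s)$ at $z_2,\dots,z_{k+1}$. Then $\sum_{i\ge2}\ell_i/\sqrt{z_i}=-a\,p(0)$. Since $(-1)^j\psi^{(j)}>0$ on $(a,\infty)$, every term of Newton's formula for $p(0)$ is positive. This proves the first inequality.

By (2.6) and $a/z_j\le-\ln(1-a/z_j)$,
$$
\ell_1\le\sum_i\frac a{z_i}+a\sum_{i\text{ even}}\frac{|\ell_i|}{z_i}\le1+\ln\ell_1+\frac a{\Omega_Z\sqrt{z_2}} .
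$$
Now use $1+\ln\ell_1\le\ell_1/2+\ln2$. ∎

## 3. Sharp bounds on $\|(A+\lambda_kI)x_k+g\|$ and $\sin\angle(x_{opt},x_k)$

### 3.1. Upper bounds

Put $e=x-x_k$, so that
$$
Be=-r_k-\delta_kx_k. \tag{3.1}
$$
We begin with two lemmas. The first combines the familiar sign structure of shifted Krylov solutions (compare [11]) with the classical reading of a Jacobi matrix as a loaded string [5].

**Lemma 3.1.** *The following hold.*

1. *$\delta_k>0$, $x^Tx_k>0$ and $x^Tr_k<0$.*
2. *$\|e\|_B^2\le\delta_k\Delta^2$.*
3. *$\|e\|\le\sqrt2\,\|x-x(0)\|$.*

*Proof.* Use the basis $\hat v_j=(-1)^jv_j$, $j\le k_{\max}$. In it, $B$ is tridiagonal with off-diagonal entries $-\beta_j$, and $-g=\|g\|\hat v_1$. An irreducible positive definite matrix with nonpositive off-diagonal entries has an entrywise positive inverse. Hence the coordinates $\xi_j$ of $x$ are positive. Likewise $x(\delta)$ has coordinates $\xi_jy_j$, with $y_j>0$ for $j\le k$ and $y_j=0$ for $j>k$.

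Set $\beta_0=\|g\|$, $\xi_0=y_0=1$ and $c_j=\beta_j\xi_j\xi_{j+1}$. Eliminating the diagonal entry between the $j$th equations for $x$ and $x(\delta)$ gives
$$
c_{j-1}(y_j-y_{j-1})-c_j(y_{j+1}-y_j)=\delta\xi_j^2y_j,\qquad1\le j\le k. \tag{3.2}
$$
Let $\rho_j=\sum_{i<j}1/c_i$. For $\delta=0$, the solution of (3.2) is $\tilde y_j=1-\rho_j/\rho_{k+1}$, $j\le k+1$. Thus $\|x(0)\|<\Delta$, and $\delta_k>0$.

From now on let $y_j$ correspond to $\delta=\delta_k$. Positivity gives $x^Tx_k>0$. Also $r_k=-\beta_k\xi_ky_k\hat v_{k+1}$, so $x^Tr_k=-c_ky_k<0$. This proves part 1.

By (3.2), the broken line through the points $(\rho_j,y_j)$, $0\le j\le k+1$, is concave. We have $\sum_{j\ge1}\xi_j^2(1-y_j^2)=0$ and $y_{k+1}=0$, so $Y=\max_jy_j>1$. Let $y_{j_0}=Y$. Concavity yields
$$
y_j\ge1\quad(j\le j_0),\qquad y_j\ge Y\tilde y_j\quad(j>j_0),
$$
where $\tilde y_j=0$ for $j>k$. In particular $x^TBe=\|g\|\xi_1(1-y_1)\le0$. By (3.1), $\|e\|_B^2=x^TBe+\delta_k\Delta^2$, which proves part 2.

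For part 3, let $\nu=(Y-1)/(Y+1)$. We claim that
$$
(1-y_j)^2+\nu(1-y_j^2)\le2(1-\tilde y_j)^2 .
$$
If $1\le y_j\le Y$, the left side is nonpositive. If $y_j<1$, then $\tilde y_j\le y_j$ and $\tilde y_j\le1/Y$. So $\nu\le(1-\tilde y_j)/(1+\tilde y_j)$, and each term on the left is at most $(1-\tilde y_j)^2$. Multiplying the claim by $\xi_j^2$ and summing proves part 3. ∎

**Lemma 3.2.** *If $y\in\mathcal K_k$ and $\|y\|\ge\Delta$, then $\|e\|_B\le\Delta\|y-x\|_B/\|y\|$. Consequently,*
$$
\|e\|_B\le\min\{\Omega_k\Delta,\ \sqrt b\,\epsilon_k\}.
$$

*Proof.* By (2.2) and Lemma 3.1(2),
$$
\|e\|_B^2\le\|y-x\|_B^2-\delta_k(\|y\|^2-\Delta^2)\le\|y-x\|_B^2-\|e\|_B^2\big(\|y\|^2/\Delta^2-1\big).
$$
This is the first assertion.

For $q\in\mathcal Q_k$, take $y=q(B)x$. Then $\|y\|\ge\Delta$ and $y-x=(I-q(B)^{-1})y$, so $\|y-x\|_B\le\Omega(q)\|y\|$.

Next take $y=\Delta^2V_kV_k^Tx/\|V_k^Tx\|^2$. Then $\|y\|\ge\Delta$ and $\|y-x\|/\|y\|=\epsilon_k/\Delta$. ∎

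**Theorem 3.1.** *Under (H),*
$$
\|r_k\|\le\min\{\sqrt b\,\Omega_k\Delta,\ b\,\epsilon_k\},\qquad
\sin\angle(x_{opt},x_k)\le\frac{\|x_{opt}-x_k\|}\Delta\le\min\Big\{3\,\Xi_k,\ \frac{\Omega_k}{\sqrt a},\ \sqrt\kappa\,\frac{\epsilon_k}\Delta\Big\}.
$$

*Proof.* As in [4], (3.1) and $r_k\perp x_k$ give $\|r_k\|\le\|Be\|\le\sqrt b\,\|e\|_B$. Also $\|e\|\le\|e\|_B/\sqrt a$. By Lemma 3.2, only the bound $3\Xi_k$ remains to be proved.

Scale so that $\Delta=1$, and write $\Omega=\Omega_k$, $\Xi=\Xi_k$. Both are positive. We know that $\|e\|\le\min\{\Omega/\sqrt a,\sqrt2\}$, so we may assume $\Xi<\Omega/\sqrt a$ and $\Xi\le\frac12$. Put $c=a/(1-\Xi)\le2a$. Then
$$
|1-s/\zeta|\le2\Xi\qquad(s,\zeta\in[a,c]). \tag{3.3}
$$
If $s\in S$ and $s>c$, then $1-a/s>\Xi$, and the definition of $\Xi$ forces $s\ge\Omega^2/\Xi^4$.

Split each vector as $y=y'+y''$, according to the eigenvalues in $[a,c]$ and those above $c$. Both $e$ and $\tilde e=x-x(0)$ have $B$-norm at most $\Omega$. Therefore
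$$
\|e''\|\le\Xi^2,\qquad\|\tilde e''\|\le\Xi^2 .
$$
Write $\delta=\delta_k$, $q=q_\delta$ and $\pi=\pi_\delta$. There are three cases.

*Case 1: $\theta_1\le c$.* We have $\tilde e=\prod_i(I-B/\theta_i)x$. On $[a,c]$ each factor $1-s/\theta_i$ has modulus at most $1$, and the first has modulus at most $2\Xi$. By Lemma 3.1(3),
$$
\|e\|^2\le2(4\Xi^2+\Xi^4)\le9\Xi^2 .
$$

*Case 2: $\theta_1>c$, and $q-1$ has no zero in $[a,c]$.* On $(-\infty,\theta_1)$, the polynomial $\pi$ is decreasing and convex, with $\pi(\delta)=1$. So (2.1) shows that $q(s)/s$ is positive and nonincreasing on $(0,\theta_1)$. Thus $(q-1)^2\le|q^2-1|$ on $[a,c]$, and $q^2-1$ has constant sign there. Since $\|x_k\|=\|x\|=1$,
$$
\|e'\|^2\le\big|\|x_k'\|^2-\|x'\|^2\big|=\big|\|x_k''\|^2-\|x''\|^2\big|\le2\|e''\|\le2\Xi^2 .
$$

*Case 3: $\theta_1>c$, and $q(\zeta)=1$ for some $\zeta\in[a,c]$.* Let $h(s)=s\pi(s)$. By (2.1),
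$$
1-q(s)=\frac{h(s)-h(\delta)}{s-\delta}.
$$
The roots of $h$ are real and simple, and $0,\theta_1$ are consecutive roots. So on $[0,\theta_1]$ it first strictly increases and then strictly decreases. Since $0<\delta<\theta_1$, the secant slope above has exactly one zero in $(0,\theta_1)$, namely $\zeta$. The slope is positive to the left of $\zeta$ and negative to the right.

As in Case 2, $q(s)/s$ is nonincreasing. Hence $q(s)$ lies between $1$ and $s/\zeta$ for all $s\in(0,\theta_1)$. By (3.3), $\|e'\|\le2\Xi$.

In Cases 2 and 3 we obtain $\|e\|^2\le4\Xi^2+\Xi^4\le9\Xi^2$. ∎

**Remark 3.1.** By (2.3), the terms containing $\epsilon_k$ already imply (2.4), without the factor $(1+\epsilon_k^2/\Delta^2)^{1/2}$. They also give the spectral bounds $b\Delta M_k$ and $\sqrt\kappa M_k$. These can be too large by a factor of order $\sqrt\kappa$; see Example 1. Thus the classical quantity $M_k$ does not describe the worst case of GLTR.

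### 3.2. Matching lower bounds

We use vectors $x$ supported on $k+1$ eigenvectors. For linear systems this device goes back to Greenbaum [8]; see also [10], and [3] for matrix functions.

Let $Z\subseteq S$ have $k+1$ points, with $z_1=a$. Let $u_i$ be a unit eigenvector of $B$ for $z_i$. Given $\xi_i>0$, put
$$
x=\sum_i\xi_iu_i,\qquad w_i=\frac{\ell_i}{\xi_i},\qquad w=\sum_iw_iu_i,\qquad N(\delta)=\sum_i\frac{w_i^2}{z_i-\delta}.
$$
We work in the span of the $u_i$. Here $k_{\max}=k+1$, and $w^Tp(B)x=p(0)$ for $\deg p\le k$. Hence $\mathcal K_k=w^\perp$ and $w^Tx=1$.

The $\theta_i$ are the zeros of $N$. In particular $\theta_1\in(a,z_2)$, and a point $\delta\in(a,z_2)$ satisfies $\delta<\theta_1$ exactly when $N(\delta)<0$.

The residual is a multiple of $w$. Its coefficient follows from $w^T(x-x(\delta))=1$ and (2.6). For $\delta<\theta_1$, $\delta\ne a$, this gives
$$
r(\delta)=-Hw,\qquad x-x(\delta)=(B-\delta I)^{-1}(Hw-\delta x),\qquad H=\frac{P(\delta)}{N(\delta)}. \tag{3.4}
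$$

**Lemma 3.3.** *Let $z_1=a$ and $X_Z=\min\{\Omega_Z/\sqrt a,\ (\Omega_Z/\sqrt{z_2})^{1/2}\}$. There is an $x$ with $\|x-x_k\|\ge X_Z\Delta/16$.*

*Proof.* Write $\Omega=\Omega_Z$ and $X=X_Z$, and note that $X\le1$. Lemma 2.2 gives
$$
\ell_1X\le3.4,\qquad\sqrt{z_2}\,\ell_1X^2\le3.4\,\Omega .
$$
Put $\eta=X/4$ and choose
$$
\xi_1=\ell_1\eta,\qquad\xi_2=1,\qquad\xi_i^2=\Omega|\ell_i|/\sqrt{z_i}\quad(i\ge3).
$$
By Lemma 2.2, $\Delta^2\le0.85^2+1+2<4$ and $\sum_{i\ge2}w_i^2/z_i\le2/\Omega^2$.

For $0\le\alpha\le\eta$, let $\tau=(1-\alpha/\eta)/|\ell_2|$. The vector $y=x-\alpha u_1+\tau u_2$ lies in $w^\perp$. Its norm exceeds $\Delta$ at $\alpha=0$ and is less than $\Delta$ at $\alpha=\eta$. Choose $\alpha$ with $\|y\|=\Delta$. Then $2\tau+\tau^2=2\xi_1\alpha-\alpha^2$, so $\tau\le\ell_1\eta^2$. By the minimizing property of $x_k$,
$$
\|e\|_B^2\le a\eta^2+z_2\ell_1^2\eta^4\le\Big(\frac1{16}+\frac{3.4^2}{256}\Big)\Omega^2<\frac{\Omega^2}8 .
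$$
Cauchy–Schwarz now gives $\sum_{i\ge2}w_i\,u_i^Te<\frac12$. Since $w^Te=1$ and $w_1=1/\eta$, it follows that $u_1^Te>\eta/2=X/8\ge X\Delta/16$. ∎

**Theorem 3.2.** *Let $B\succ0$ and $1\le k<|S|$. Among the problems with $A+\lambda_{opt}I=B$ that satisfy (H),*

1. *one has $\|r_k\|\ge\sqrt b\,\Omega_k\Delta/22$;*
2. *one has $\sin\angle(x_{opt},x_k)\ge\Xi_k/100$.*

*Proof.* By Lemma 2.1, choose $Z$ with $z_1=a$, $z_{k+1}=b$ and $\Omega_Z=\Omega_k=:\Omega$.

**Part 1.** Suppose first that $a\ge\Omega^2/16$. By Lemma 2.2,
$$
L:=\sum_i\frac{|\ell_i|}{\sqrt{z_i}}\le\frac4\Omega+\frac7{5\sqrt a}\le\frac{10}\Omega .
$$
Choose $\xi_i^2=|\ell_i|/\sqrt{z_i}$ for $i\le k$, and $\xi_{k+1}^2=\ell_{k+1}^2/(bL)$. Then $\Delta^2\le L$, $N(0)\le2L$ and $\|w\|^2\ge bL$. By (3.4),
$$
\frac{\|r_k\|}\Delta\ge\frac{\|r(0)\|}\Delta=\frac{\|w\|}{N(0)\Delta}\ge\frac{\sqrt b}{2L}\ge\frac{\sqrt b\,\Omega}{20}.
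$$

Now suppose that $a<\Omega^2/16$. Put $\omega=\Omega/4$ and $\delta=\omega^2$. Then $a<\delta$, $z_2>16\delta$ and $\ell_1\le1.525$. We prescribe the error at the shift $\delta$ and recover $x$ from it. Define
$$
h_i=(-1)^{i-1}\omega\sqrt{z_i}\quad(2\le i\le k),\qquad h_{k+1}=(-1)^k\omega\sqrt b+\frac{b-\delta}{4\ell_{k+1}},
$$
and $p_i=(h_i-\delta)/(z_i-\delta)$ for $i\ge2$. Each product $\ell_ip_i$ is positive, and
$$
\vartheta:=\sum_{i\ge2}\ell_ip_i=\frac14+G_Z(\omega)+\sum_{i\ge3\text{ odd}}\frac{\ell_i\omega}{\sqrt{z_i}+\omega}\in\Big[\frac14,\frac34\Big].
$$
Here we used the convexity of $G_Z$ and Lemma 2.2. Put
$$
p_1=\frac{1-\vartheta}{\ell_1},\qquad h_1=\delta+(a-\delta)p_1\in\Big[\frac\delta4,\delta\Big].
$$
Every $h_i$ has the sign of $\ell_i$, so we may choose $\xi_i^2=\ell_i/h_i$. Then $w_i=h_i\xi_i$, and by (2.6),
$$
N(\delta)=\sum_i\ell_i\Big(p_i+\frac\delta{z_i-\delta}\Big)=P(\delta)<0 .
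$$
Hence $\delta<\theta_1$. By (3.4), $r(\delta)=-w$, and $x-x(\delta)$ has coordinates $p_i\xi_i$.

For $i\ge2$ we have $|h_i|\ge4\delta$ and $z_i-\delta\ge15\delta$, so
$$
\frac{|2-p_i|}{|h_i|}\le\frac1{2\delta}+\frac{5/4}{15\delta}=\frac7{12\delta}.
$$
Therefore
$$
\Delta^2-\|x(\delta)\|^2=\sum_i\frac{\ell_ip_i(2-p_i)}{h_i}\ge\frac{1-\vartheta^2}\delta-\frac{7\vartheta}{12\delta}\ge0 .
$$
This shows that $\delta\le\delta_k$, and so
$$
\|r_k\|^2\ge\|w\|^2\ge\ell_{k+1}h_{k+1}\ge\frac{b-\delta}4\ge\frac{15b}{64}.
$$
Also $\Delta^2\le4\ell_1/\delta+2/(\omega\Omega)\le6.6/\delta$. Hence $\|r_k\|^2/\Delta^2\ge b\Omega^2/451$, which proves part 1.

**Part 2.** Let $s>a$ attain the maximum defining $\Xi_k$. We find a set $Z'$ containing $a$ with $X_{Z'}\ge\Xi_k/6$.

If $z_2\le2s$, then $X_Z\ge2^{-1/4}\Xi_k$. If $a\ge\Omega\sqrt{z_2}$, then $X_Z=\Omega/\sqrt a\ge\Xi_k$. In both cases take $Z'=Z$.

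Otherwise $\rho:=s/z_2<\frac12$ and $a<\Omega\sqrt{z_2}$. Obtain $Z'$ from $Z$ by replacing $z_2$ with $s$, and let $\ell_i'$ be its weights. With $\Pi(z)=\prod_{j\ge3}(1-z/z_j)^{-1}$, Lemma 2.2 gives
$$
\frac{a\,\Pi(z_2)}{z_2-a}=|\ell_2|\le\frac{\sqrt{z_2}}\Omega<\frac{z_2}a .
$$
Thus $\Pi(z_2)\le(z_2/a)^2$. The function $\ln\Pi$ is convex on $[0,z_2]$ and vanishes at $0$, so
$$
\Pi(s)\le(z_2/a)^{2\rho}=\rho^{-2\rho}(s/a)^{2\rho}\le2.1\,s/a .
$$
With $\chi=1-a/s$, this gives $|\ell_2'|\le2.1/\chi$. For $i\ge3$,
$$
|\ell_i'|=\rho\,\frac{z_i-z_2}{z_i-s}\,|\ell_i|\le\frac{|\ell_i|}2 .
$$
For $\omega'=\min\{\Omega,\chi\sqrt s/6\}$ we obtain $G_{Z'}(\omega')\le0.42+0.5<1$. Hence $\Omega_{Z'}\ge\omega'$, and $X_{Z'}\ge\min\{\Xi_k,\chi/6\}\ge\Xi_k/6$.

Lemma 3.3 now gives an $x$ with $\|e\|/\Delta\ge\Xi_k/96$. The angle between $x$ and $x_k$ is acute by Lemma 3.1(1). Its sine is $u\sqrt{1-u^2/4}$ with $u=\|e\|/\Delta$, and this function increases on $[0,\sqrt2]$. Since $\Xi_k\le1$, the sine is at least $\Xi_k/100$. ∎

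## 4. Sharp non-asymptotic estimates for $\lambda_{opt}-\lambda_k$

The upper bound comes from testing the Galerkin condition with a one-sided polynomial.

**Theorem 4.1.** *Under (H), $\ 0\le\lambda_{opt}-\lambda_k\le\min\{\Gamma_k,\ 5\Lambda_k\}$.*

*Proof.* Fix $q\in\mathcal Q_k$, and write $\Gamma=\Gamma(q)$, $\Sigma=\Sigma(q)$. Insert $y=q(B)x$ in (2.2) at $\delta=\delta_k$. Since $\phi(\delta_k)>0$, some $s\in S$ satisfies
$$
s(q(s)-1)^2>\delta_k(q(s)^2-1).
$$
Thus $\delta_k<s(q(s)-1)/(q(s)+1)\le\Gamma$.

It remains to prove $\delta_k\le5\Gamma^2\Sigma$. If $\Gamma\ge a/4$, this follows from $\delta_k\le\Gamma$ and $\Sigma\ge1/a$.

Let $\Gamma<a/4$. Then $0\le q(s)-1\le\frac43\Gamma/s$ on $S$. Put $u=q(B)x-x$ and $m=x^TB^{-1}x$. Lemma 3.2 gives
$$
\|e\|_B^2\le\|u\|_B^2\le\tfrac{16}9\Gamma^2m,\qquad\text{and hence}\qquad\|e\|_{B^{-1}},\ \|u\|_{B^{-1}}\le\tfrac13\sqrt m . \tag{4.1}
$$
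Let $H=-x^Tr_k=-e^Tr_k$. By (H), $x^Te=-x_k^Te=\|e\|^2/2$. So (3.1) and Lemma 3.1(1) give
$$
0<H=\|e\|_B^2-\tfrac12\delta_k\|e\|^2\le\|u\|_B^2 .
$$
The polynomial $q(s)/s-q'(0)$ vanishes at $0$. Hence $B^{-1}(x+u)-q'(0)x$ lies in $\mathcal K_k$ and is orthogonal to $r_k$. With (3.1), this yields
$$
\begin{aligned}
\delta_k\,(x+u)^TB^{-1}(x-e)&=q'(0)H-u^Te-\tfrac12\|e\|^2\\
&\le\Sigma\|u\|_B^2+\tfrac12\|u\|^2\le\tfrac32\Sigma\|u\|_B^2\le\tfrac83\Gamma^2\Sigma\,m .
\end{aligned}
$$
Since $u^TB^{-1}x\ge0$, (4.1) implies
$$
(x+u)^TB^{-1}(x-e)\ge m-\tfrac43\cdot\tfrac13\,m=\tfrac59m .
$$
Therefore $\delta_k\le\frac{24}5\Gamma^2\Sigma$. ∎

**Theorem 4.2.** *Let $B\succ0$ and $1\le k<|S|$. Some problem with $A+\lambda_{opt}I=B$ satisfies (H) and $\lambda_{opt}-\lambda_k\ge\Lambda_k/50$.*

*Proof.* Use Lemma 2.1 with $\gamma=1$. Choose $Z$ with $z_1=a$ and $\Gamma_Z=\Gamma_k=:\Gamma$, and let $q$ be a minimizer. Put $\Sigma=\sum_i1/z_i\ge1/a$. Since $q=1$ at the odd points and $q\ge1$ at the even ones, (2.6) gives
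$$
q'(0)=\sum_i\ell_i\,q(z_i)/z_i\le\Sigma .
$$
Thus $\Lambda_k\le\Gamma\min\{1,\Gamma\Sigma\}$.

In the construction of Section 3.2, take $\xi_i^2=|\ell_i|$, so that $w_i^2=\xi_i^2$. From (2.2), (2.6) and (3.4),
$$
\phi(\delta)=H+\delta\,x^T(x-x(\delta))=\frac{P(\delta)^2}{N(\delta)}-\delta^2N(\delta). \tag{4.2}
$$
Let $N_0=N(0)$. Then $\phi(0)=1/N_0$. By (2.6) and $G_Z(\Gamma)=1$,
$$
\Sigma\le N_0\le\Sigma+2/\Gamma .
$$
Since $\phi'$ is concave, $\phi'(\delta/2)$ is at least the mean of $\phi'$ on $[0,\delta]$. So, for $0<\delta<\theta_1$,
$$
\phi(\delta)\ge\phi(0)\quad\Longrightarrow\quad\delta_k\ge\delta/2. \tag{4.3}
$$

*Case 1: $\Gamma\Sigma\le8$.* Take $\delta=\Sigma/(2N_0^2)$. Then $\delta\Sigma\le\frac12$, and so $\delta\le a/2$. We have $P(\delta)\ge1+\delta\Sigma$ and $N(\delta)\le N_0\,a/(a-\delta)\le N_0P(\delta)$. By (4.2),
$$
\phi(\delta)\ge\frac{P(\delta)}{N_0}(1-\delta^2N_0^2)\ge\frac{(1+\delta\Sigma)(1-\delta\Sigma/2)}{N_0}\ge\phi(0).
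$$
Now (4.3) gives
$$
\delta_k\ge\frac\Sigma{4N_0^2}\ge\Gamma\,\frac{\Gamma\Sigma}{4(2+\Gamma\Sigma)^2}\ge\frac\Gamma{50}\min\{1,\Gamma\Sigma\}.
$$

*Case 2: $\Gamma\Sigma>8$.* Let $0<\delta\le\Gamma/4$ with $\delta\ne a$, and put $\eta=1-2G_Z(\delta)$. By convexity, $\eta\in[\frac12,1)$. By (2.6), $\delta N(\delta)=P(\delta)-\eta$.

If $\delta<a$, then $P(\delta)>1$. If $\delta>a$, then $P(\delta)<0$ because $\delta<z_2$, and so $N(\delta)<0$. In both cases $\delta<\theta_1$, and (4.2) becomes
$$
\phi(\delta)=\delta\eta\Big(1+\frac{P(\delta)}{P(\delta)-\eta}\Big)\ge\frac\delta2 .
$$
By continuity, the restriction $\delta\ne a$ can be dropped. Hence $\phi(\Gamma/4)\ge\Gamma/8>1/\Sigma\ge\phi(0)$, and (4.3) gives $\delta_k\ge\Gamma/8$. ∎

**Remark 4.1.** The bound (2.5) involves the Lanczos quantity $s_k$ and the norm $\|x_{opt}\|_B$. Theorem 4.1 needs neither. Moreover, any trial polynomial in $\mathcal Q_k$ gives explicit upper bounds for $\Omega_k$, $\Xi_k$ and $\Lambda_k$, so it is enough to know a set that contains $S$.

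## 5. The Krylov subspace method for cubic regularization

Consider the minimization of $\frac12y^TAy+g^Ty+\frac\sigma3\|y\|^3$, where $\sigma>0$. Its global minimizer $x^\sigma$ is characterized by
$$
(A+\mu_{opt}I)x^\sigma=-g,\qquad\mu_{opt}=\sigma\|x^\sigma\|,\qquad A+\mu_{opt}I\succeq0
$$
[2, Theorem 3.1]. Let $x_k^\sigma$ be the minimizer over $\mathcal K_k$, and let $\mu_k=\sigma\|x_k^\sigma\|$.

**Corollary 5.1.** *Let $B=A+\mu_{opt}I\succ0$. Then*
$$
\|(A+\mu_kI)x_k^\sigma+g\|\le\sqrt b\,\Omega_k\|x^\sigma\|,\qquad
0\le\mu_{opt}-\mu_k\le5\Lambda_k,\qquad
\|x^\sigma-x_k^\sigma\|\le\frac{\Omega_k}{\sqrt a}\|x^\sigma\| .
$$
*Over all cubic problems with this $B$, the supremum of the residual norm divided by $\|x^\sigma\|$ is at least $\sqrt b\,\Omega_k/22$. The supremum of $\mu_{opt}-\mu_k$ is at least $\Lambda_k/50$.*

*Proof.* Use the notation of Section 2.1 with $x=x^\sigma$. The projected optimality conditions give $T_k+\mu_kI\succeq0$. They also show that the first coordinate vector lies in the range of this matrix. No eigenvector of $T_k$ has a zero first entry, so the matrix is definite.

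Hence $x_k^\sigma=x(\delta)$, where $\delta=\mu_{opt}-\mu_k<\theta_1$ solves
$$
\delta=\sigma(\|x\|-\|x(\delta)\|).
$$
The right side is decreasing, is positive at $0$, and vanishes at $\delta_k$. So $0<\delta<\delta_k$.

Both $\|r(\delta)\|$ and $\|x-x(\delta)\|_B^2=\phi(\delta)-\delta\phi'(\delta)$ increase on $[0,\theta_1)$. The upper bounds therefore follow from Lemma 3.2 and Theorems 3.1 and 4.1.

For the lower bounds, fix $x$ as in Theorem 3.2(1) or Theorem 4.2. Take $A=B-\sigma\|x\|I$ and $g=-Bx$, and let $\sigma\to\infty$. Then $\delta\to\delta_k$. ∎

## 6. Examples

Both examples are analytic. The constants in $O(\cdot)$ and $\asymp$ are absolute.

**Example 1 (only $a$ and $b$ are known).** Let $k\ge2\sqrt\kappa$, $m=\lfloor\sqrt\kappa\rfloor$ and $j=k-m+1$. Take the product of a shifted Chebyshev polynomial and a Fejér kernel:
$$
q(s)=1+\frac{1-C_j\big(\frac{b+a-2s}{b-a}\big)}{C_j\big(\frac{b+a}{b-a}\big)-1}\cdot\frac{b\,\big(1-C_m(1-2s/b)\big)}{2m^2s}.
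$$
Then $\deg q=k$ and $q(0)=0$. Moreover,
$$
0\le q(s)-1\le\frac{4t^j}{(1-t^j)^2}\min\Big\{1,\frac{4a}s\Big\}\quad(a\le s\le b),\qquad
q'(0)=\frac j{\sqrt{ab}}\,\frac{1+t^j}{1-t^j}+\frac{m^2-1}{3b}.
$$
We have $t^j\le\exp(-2)$ and $t^j\le\exp(2)\,t^k$. Theorems 3.1 and 4.1 give
$$
\|r_k\|=O(\kappa^{-1/2}b\Delta\,t^k),\qquad\sin\angle(x,x_k)=O(t^k),\qquad\lambda_{opt}-\lambda_k=O(k\kappa^{-3/2}b\,t^{2k}).
$$
The first two bounds are smaller than (2.4) by a factor of order $\sqrt\kappa$. The same gain holds over $b\Delta M_k$ and $\sqrt\kappa M_k$ when $S$ contains the $k+1$ Chebyshev extreme points of $[a,b]$, since then $M_k\ge t^k$.

The right side of (2.5) is always at least $4k\kappa^{-3/2}b\,t^{2k}$. It exceeds this value by a factor of order $\kappa^2$ or more when $x$ is sufficiently close to an eigenvector for $b$.

**Example 2 (a nearly hard problem).** Let $a\le\frac12$, $2\le k\le1/a$ and $S=\{a\}\cup S'$. Assume that $S'\subset[1,2]$ contains the $k$ extreme points of $C_{k-1}(3-2s)$ in $[1,2]$. Put $\tau=3-2\sqrt2$ and $\varrho=\min\{1,\tau^k/a\}$. The polynomial
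$$
q(s)=1+\Big(\frac sa-1\Big)\frac{1+C_{k-1}(3-2s)}{1+C_{k-1}(3)}
$$
belongs to $\mathcal Q_k$. It has $\Omega(q),\Gamma(q)=O(\varrho)$ and $q'(0)=1/a+O(k)$.

Conversely, let $Z$ consist of $a$ and the $k$ extreme points. Then $\sum_{i\ge2}|\ell_i|\le2aC_{k-1}(3)$, so
$$
G_Z(\omega)\le2a\tau^{1-k}\frac{\omega}{1-\omega}\qquad(\omega<1).
$$
By Lemma 2.1 and the definitions,
$$
\Omega_k\asymp\Gamma_k\asymp\varrho,\qquad\Xi_k\asymp\min\{\sqrt\varrho,\ \varrho/\sqrt a\},\qquad\Lambda_k\asymp\min\{\varrho,\ \varrho^2/a\}.
$$
The worst-case errors therefore have exactly the following orders.

| Phase | $\lVert r_k\rVert/\Delta$ | $\sin\angle(x_{opt},x_k)$ | $\lambda_{opt}-\lambda_k$ |
|---|---|---|---|
| $\tau^k\ge a$ | $1$ | $1$ | $1$ |
| $a^2\le\tau^k\le a$ | $\tau^k/a$ | $(\tau^k/a)^{1/2}$ | $\tau^k/a$ |
| $\tau^k\le a^2$ | $\tau^k/a$ | $\tau^k/a^{3/2}$ | $\tau^{2k}/a^3$ |

The last phase starts after $O(\ln(1/a))$ steps, whereas the factor $t^k$ in Theorem 2.1 stays of order one up to $k\asymp a^{-1/2}$. In the middle phase, the worst-case multiplier error has the order of the worst-case relative residual, rather than of its square.

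## 7. Conclusion

For every positive definite $A+\lambda_{opt}I$ and every step $k$, the worst-case relative residual, solution angle and multiplier error of GLTR have the orders $\sqrt b\,\Omega_k$, $\Xi_k$ and $\Lambda_k$. This is an analogue for GLTR of Greenbaum's theorem for CG, with absolute constants in place of equality. As in her theorem, the extremal data depend on $k$. We have not optimized the constants, and the hard case and rounding errors are outside the present analysis.
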